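# Minimax Limits of Approximate Balancing under Bounded Low-order Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balancing estimators under low-rank interference avoid the propensity score, but they must solve as many equations as the rank. We ask what can be estimated when there are too few clusters to do so. We consider $n$ independent clusters of $m$ units without covariates, whose mean outcomes are bounded and spanned by known treatment interactions of order at most $\beta$. The policy has bounded density relative to independent fair assignment. The unknown propensity score has bounded inverse probability weights and a well-conditioned moment matrix. Let $k(n)$ be the fewest units among which the structure has $n$ interactions. For every such structure with $\log m=n^{o(1)}$, we show that the minimax mean squared error is $1/k(n)$, up to an additive $O(1/n)$ and factors $n^{o(1)}$ in the risk and in the argument of $k$. The upper bound uses approximate balancing. The lower bound covers all estimators, even with noiseless outcomes. When all interactions up to order $\beta\ge2$ are present, the risk exponent falls from $1$ to nearly $1/\beta$ within a polylogarithmic window around rank $n$. With a known propensity score, the risk is $O(1/n)$ throughout.

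## 1 Introduction

When units in a cluster influence one another, the propensity score is a distribution over exponentially many treatment patterns and is difficult to model. Sengupta, Imai and Papadogeorgou (2025) avoid modeling it by placing the mean outcomes in a known low-dimensional space and choosing weights that balance this space exactly. With fixed rank and independent homoskedastic errors, their estimator is asymptotically at least as efficient as inverse probability weighting (IPW) with the true score.

The rank, however, often grows with the cluster size. Pairwise interactions among 200 households already produce about 20,000 balancing equations. Sengupta et al. name tolerance of imbalance as a direction for future work. They note that imbalance of at most $\delta$ in each equation bounds the bias by $\delta$ times the $\ell_1$ norm of the outcome coefficients, but this norm can itself grow polynomially with the cluster size.

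In this paper, we determine how far this extension can go for structures spanned by treatment interactions of bounded order $\beta$. We work without covariates, with bounded mean outcomes, and under the policy and overlap conditions of Section 2. The answer depends on $k(n)$, the size of the smallest set of units that carries $n$ of the interactions.

We first give weights that balance a dense part of the structure exactly and the remainder approximately. Their mean squared error is $O(1/k(N)+1/n)$, where $N$ is $n$ divided by a logarithmic factor. In particular, they are consistent whenever $\log m=o(n)$, even if the rank is far larger than $n$.

Our main result is a lower bound for each such structure and for all estimators. When $\log m=n^{o(1)}$, it matches the term $1/k(N)$ up to subpolynomial factors in the risk and in the sample size. For the complete structure of order $\beta\ge2$ with rank polynomially larger than $n$, the minimax risk is then $n^{-1/\beta+o(1)}$. IPW with the true score still has risk $O(1/n)$. The propensity score, which brings no asymptotic gain at fixed rank, is therefore worth a polynomial factor.

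Finally, we show by example that bounded IPW weights alone do not suffice for consistency in large clusters.

### Related literature

Low-order interference has been studied in experiments by Cortez-Rodriguez, Eichhorn and Yu (2023). Recent minimax results for networks also concern known designs (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). Yu and Ding (2024) balance low-order interactions exactly in observational factorial studies with a fixed number of factors. Our estimator is a version of the stable balancing weights of Zubizarreta (2015); see also Athey, Imbens and Wager (2018). We contribute the choice of tolerances and the analysis.

The closest lower bounds concern regression with an unknown design covariance. Kong and Valiant (2018) treat the explained variance with fewer observations than features. Lu (2026) finds the exact rate for a linear functional over a Euclidean ball when the dimension is proportional to $n$. Both lower bounds use Gaussian designs. They do not apply to products of binary treatments, or to outcomes bounded at every treatment pattern. We borrow the idea of hiding a parameter by approximating the inverse covariance, and realize it on the Boolean cube.

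Bradic, Chernozhukov, Newey and Zhu (2019) prove the lower bound $n^{-2\xi/(2\xi+1)}$, up to logarithms, on absolute error in Gaussian models with approximate sparsity index $\xi\le1/2$. Bounded polynomials of degree $\beta$ have index $1/(2\beta)$, for which that expression is $n^{-1/(\beta+1)}$. Our root mean squared error $n^{-1/(2\beta)}$ is polynomially larger for $\beta\ge2$. Ma, Zhu, Jiao and Wainwright (2022) quantify the cost of an unknown propensity score for unstructured actions.

That bounded low-degree polynomials are nearly sparse is known from the Bohnenblust–Hille inequality (Defant, Mastyło and Pérez, 2019) and from Dinur, Friedgut, Kindler and O'Donnell (2007). Eskenazis and Ivanisvili (2022) use this to learn such polynomials from logarithmically many uniform samples. Our function $k$ is essentially the inverse of the counting function in Blei's (2001) theory of combinatorial dimension, and Lemma A.2 belongs to that tradition.

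## 2 Setup

In this section, we describe the model, the estimand and the risk.

### 2.1 Assumptions

There are $n\ge2$ clusters, each with $m$ units. Cluster $c$ receives a treatment pattern $A_c\in\{-1,1\}^m$. Let $\mathcal S$ be a known family of $d\ge1$ nonempty subsets of $\{1,\dots,m\}$, each of size at most $\beta$. We call its members *interactions*, including main effects. Write
$$\chi_S(a)=\prod_{j\in S}a_j,\qquad \Lambda(a)=(\chi_S(a))_{S\in\mathcal S\cup\{\emptyset\}} .$$

**Assumption 2.1 (Independent clusters).** The clusters are i.i.d., interference is confined to clusters, and $A_c$ is independent of the potential outcomes. Its distribution $e$ is unknown. We observe $Y_{ci}=g_i(A_c)+\epsilon_{ci}$, where $\mathbb E[\epsilon_{ci}\mid A_c]=0$ and $\mathbb E[\epsilon_{ci}^2\mid A_c]\le\sigma^2$.

**Assumption 2.2 (Bounded low-rank structure).** For every $i$ there is a vector $h_i$ such that $g_i(a)=\Lambda(a)^\top h_i$ and $|g_i(a)|\le1$ for all $a$.

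Errors may be dependent within a cluster. The bound on $g_i$ is automatic for binary outcomes.

Fix $\kappa\ge2$ and a known stochastic policy $f$ with $f(a)\le(\kappa/2)2^{-m}$ for all $a$. The leading case treats each unit independently with probability $1/2$.

**Assumption 2.3 (Overlap).** (a) $f(a)\le\kappa e(a)$ for all $a$. (b) The matrix $V=\mathbb E[\Lambda(A_c)\Lambda(A_c)^\top]$ satisfies $\kappa^{-1}I\preceq V\preceq\kappa I$.

Both parts hold whenever
$$\tfrac12\le 2^m e(a)\le2\quad\text{for all }a. \tag{2.1}$$
Our two lower-bound theorems use only propensity scores that satisfy (2.1).

### 2.2 Causal estimand and risk

Let $g=m^{-1}\sum_ig_i=\Lambda^\top h$ and $v=\sum_af(a)\Lambda(a)$. The estimand is the mean outcome under the policy,
$$\mu_f=\sum_af(a)g(a)=v^\top h .$$
Bessel's inequality gives $\|v\|^2\le\kappa$. The minimax risk is
$$R_n=\inf_T\ \sup\ \mathbb E(T-\mu_f)^2,$$
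where $T$ ranges over all estimators and the supremum is over distributions satisfying Assumptions 2.1–2.3.

Constants $C$, $c_0$ and $n_0$ are positive, may change between statements, and depend only on $\beta,\kappa,\sigma$. In particular, they do not depend on $m$, $\mathcal S$ or $f$.

### 2.3 Weighting estimators

Let $\bar Y_c$ be the average outcome in cluster $c$. For weights $w$ that depend on $A=(A_1,\dots,A_n)$, the estimator and its imbalance are
$$T(w)=\frac1n\sum_cw_c\bar Y_c,\qquad \nu(w)=\frac1n\sum_cw_c\Lambda(A_c)-v .$$
The balancing estimator of Sengupta et al. minimizes $\|w\|$ subject to $\nu(w)=0$. If $e$ is known, the IPW weights $w_c=f(A_c)/e(A_c)$ give an unbiased estimator with variance at most $\kappa(1+\sigma^2)/n$, at any rank.

## 3 Approximate balancing estimators

In this section, we introduce the quantity that governs the risk and use it to choose the weights.

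### 3.1 The number of units that carry a given rank

**Definition 3.1 (Support size).** For a set $J$ of units, let $d(J)=\#\{S\in\mathcal S:S\subseteq J\}$. For $N>0$, define
$$k(N)=\min\{|J|:d(J)\ge N\},$$
with $k(N)=\infty$ and $1/k(N)=0$ when $d<N$.

Since $d(J)\le|J|^\beta$, every structure has $k(N)\ge N^{1/\beta}$.

**Example 3.1 (Complete structure).** Let $\mathcal S$ contain all nonempty sets of size at most $\beta$. Since $\binom j\beta\ge(j/\beta)^\beta$ for $j\geq\beta$, we have $k(N)\le\lceil\beta N^{1/\beta}\rceil$ for $1\le N\le d$.

**Example 3.2 (Sparse structures).** If each unit belongs to at most $\Delta$ interactions, then $k(N)\ge N/\Delta$. This covers additive interference and neighborhood interference on a graph of bounded degree.

**Example 3.3 (Interactions within groups).** Partition the units into groups of size $r$, and allow all main effects and all pairs within a group. Then $k(N)\ge N/r$. Taking whole groups gives $k(N)\le3N/r$ for $r^2\le N\le d$.

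### 3.2 Choosing the weights

Set
$$N=\frac{n}{48\kappa^4\log\{n(d+1)\}},\qquad k=k(N). \tag{3.1}$$
If $k<\infty$, call a set $J_0$ a *core* when $d(J_0)<N$ and
$$d(J_0\cup J)-d(J_0)\le 2N|J|/k\quad\text{whenever }J\cap J_0=\emptyset,\ |J|\le k/2. \tag{3.2}$$
If $k=\infty$, the core consists of all units. Lemma A.1 shows that a core always exists. It is chosen without looking at the data.

Let $\hat w$ minimize $\|w\|^2$ subject to
$$\nu_S(w)=0\ \ (S\subseteq J_0),\qquad |\nu_S(w)|\le N^{-1/2}\ \ (S\not\subseteq J_0),\qquad \|w\|^2\le14\kappa^2n. \tag{3.3}$$
The first group of constraints includes $S=\emptyset$. Set $\hat w=0$ if there is no solution.

**Theorem 3.1 (Risk of approximate balancing).** Under Assumptions 2.1–2.3,
$$\mathbb E\{T(\hat w)-\mu_f\}^2\le\frac{C}{k(N)}+\frac Cn\le C'\left(\frac{\log(nm)}n\right)^{1/\beta},$$
where $C'$ also depends only on $\beta,\kappa,\sigma$.

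When $d<N$, all constraints are exact, and $T(\hat w)$ equals the estimator of Sengupta et al. with probability at least $1-3/n$. For the complete structure with $d\ge N$, the empty set is a core, because $d(J)/|J|$ is nondecreasing in $|J|$. One then balances the intercept exactly and gives every other equation the same tolerance.

The imbalance bound alone does not prove the theorem. We split the coefficients outside the core into a part with controlled $\ell_1$ norm and a part with small $\ell_2$ norm. The tolerances control the first part, and the bound on $\|w\|$ controls the second.

## 4 Lower bounds

In this section, we show that $k$ also limits every other estimator. We then work out the rates in the examples and examine the overlap assumption.

### 4.1 A lower bound for every structure

**Theorem 4.1 (Lower bound for all estimators).** For every $\mathcal S$ and $f$ as in Section 2, every $n\ge n_0$, and every integer $1\le L\le\log n/(8\log\log n)$,
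$$R_n\ge\frac{c_0(\log n)^{-8L}}{k(Cn^{1+1/L}\log n)} .$$
The bound remains valid when $e$ satisfies (2.1), all units share the same $g$, and outcomes are generated from $(A_c,g(A_c))$ by any fixed mechanism. This includes observing $g(A_c)$ without noise.

For weights with bounded mean square, as in (3.3), only logarithmic factors are lost.

**Theorem 4.2 (Lower bound for stable weights).** Let $W\ge1$ and $n\ge n_0$. Every weighting estimator with $\|w\|^2\le Wn$ has worst-case mean squared error at least
$$\frac{c_0(\log n)^{-2}}{k(CWn\log n)}$$
over the submodel described in Theorem 4.1.

The construction is as follows. A random polynomial in $k$ treatments can have typical size $k^{-1/2}$ while staying bounded at all patterns. We draw $L$ such polynomials and let each enter both the outcome and the log propensity score. Given the observed treatments, the outcomes are then nearly Gaussian, and their mean is a rational function of the Gram matrix $K$ of the observed patterns. We choose this function to vanish to order $L$ at the identity. When the $k$ units carry many more than $n$ interactions, $K$ is close to the identity, and the data do not reveal the sign of $\mu_f$.

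### 4.2 Minimax rates

**Corollary 4.1 (Matching bounds).** Consider any sequence of structures and policies as in Section 2, with $\log m=n^{o(1)}$. There is a sequence $\rho_n=n^{o(1)}$, with $\rho_n\ge1$, such that for large $n$,
$$\frac1{\rho_n\,k(n\rho_n)}\le R_n\le\frac C{k(n/\rho_n)}+\frac Cn .$$

For instance, take Example 3.3 with $r=\lfloor n^\gamma\rfloor$, $0\le\gamma\le1/2$, and $n^2\le m\le n^{O(1)}$. Then $R_n=n^{-(1-\gamma)+o(1)}$. Thus pairwise structures of comparable rank can have any risk exponent between $1/2$ and $1$.

**Corollary 4.2 (The rate jumps near rank $n$).** Consider the complete structure of order $\beta\ge2$ in the model of Section 2.

(a) If $d\le n/(100\kappa^4\log n)$, then $R_n\le C/n$.

(b) Fix $\varepsilon\in(0,1)$. For all large $n$, if $d\ge n(\log n)^{2+32/\varepsilon}$, then
$$n^{-1/\beta-\varepsilon}\le R_n\le C\left(\frac{\log(nm)}n\right)^{1/\beta}.$$

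For this structure, exact balancing already attains the root-$n$ rate at nearly every rank where any estimator can. Tolerating imbalance extends that range by at most a polylogarithmic factor. Beyond it, the slower rate persists for clusters of any polynomial size.

### 4.3 Bounded weights are not enough

The IPW bound uses only Assumption 2.3(a). Without the propensity score, the upper bound on $V$ cannot simply be removed.

**Proposition 4.1 (Inconsistency under one-sided overlap).** Take the complete structure of order two, $m=n^9$, uniform $f$, and independent $\mathcal N(0,\sigma^2)$ errors with fixed $\sigma>0$. Replace Assumption 2.3 by $e\ge f/2$, which implies part (a) and the lower bound in part (b). Then the minimax risk has limit inferior at least $1/32$.

## 5 Concluding Remarks

For bounded outcomes spanned by low-order interactions, and under our policy and overlap conditions, the cost of an unknown propensity score is set by the fewest units that carry about $n$ interactions. Approximate balancing attains this cost up to the subpolynomial factors in Corollary 4.1.

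Several questions remain. We have not determined those factors, and we do not give an efficient algorithm for finding a core in an arbitrary structure. The lower bounds carry over to any model that contains ours, but the upper bound does not treat covariates. Our results also do not cover policies far from the observed assignment, such as treating every unit.

## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B* 80.

Blei, R. (2001). *Analysis in Integer and Fractional Dimensions*. Cambridge University Press.

Bradic, J., Chernozhukov, V., Newey, W. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213, revised version.

Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553.

Defant, A., Mastyło, M. and Pérez, A. (2019). On the Fourier spectrum of functions on Boolean cubes. *Math. Ann.* 374.

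Dinur, I., Friedgut, E., Kindler, G. and O'Donnell, R. (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160.

Eskenazis, A. and Ivanisvili, P. (2022). Learning low-degree functions from a logarithmic number of random queries. *STOC*.

Filmus, Y., Hatami, H., Keller, N. and Lifshitz, N. (2016). On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.* 214.

Kandiros, V., Harshaw, C. and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

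Ma, C., Zhu, B., Jiao, J. and Wainwright, M. (2022). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Sengupta, S., Imai, K. and Papadogeorgou, G. (2025). Low-rank covariate balancing estimators under interference. arXiv:2512.13944.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Yu, R. and Ding, P. (2024). Balancing weights for causal inference in observational factorial studies. arXiv:2310.04660.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

# Supplementary Appendix

## A Proofs

### A.1 Standard inequalities

Norms of functions on the cube refer to the uniform distribution. Unmarked norms are Euclidean or operator norms. We write $\Phi$ for the standard normal distribution function and TV for total variation distance.

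**(F1)** A polynomial $p$ of degree at most $\beta$ on the cube satisfies $\|p\|_4\le3^{\beta/2}\|p\|_2$ (O'Donnell, 2014, Chapter 9). Hölder's inequality then gives $\|p\|_2\le3^\beta\|p\|_1$.

**(F2)** A univariate polynomial of degree at most $\beta$ that is bounded by 1 on $[-1,1]$ has derivative bounded by $\beta^2$ there (Markov's polynomial inequality).

**(F3)** The average of $n'$ i.i.d. centered variables with variance at most $\varsigma^2$ and absolute value at most $b$ exceeds $\sqrt{2\varsigma^2\ell/n'}+2b\ell/(3n')$ in absolute value with probability at most $2\exp(-\ell)$ (Bernstein's inequality).

**(F4)** Consider $n'$ i.i.d. positive semidefinite $p\times p$ matrices with norm at most $b$ and mean at least $\lambda I$. Their average is at least $\lambda I/2$, except with probability at most $p\exp\{-n'\lambda/(8b)\}$ (Tropp, 2012).

**(F5)** Let $x_1,\dots,x_{n'}\in\mathbb R^D$ be independent, with $2\le n'\le D$, $\mathbb Ex_ix_i^\top=I$ and $\|x_i\|^2=D$. Put $K'=(x_i^\top x_j/D)_{ij}$ and $\mathfrak m=\mathbb E\max_j\sum_{i\ne j}D(K'_{ij})^2$. Then $\mathbb E\|K'-I\|\le C\sqrt{\mathfrak m\log n'/D}$ whenever the right side is at most 1 (Vershynin, 2012, Theorem 5.62).

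**(F6)** If $\xi$ has density proportional to $\exp(-U)$ with $\nabla^2U\succeq I/2$, then $\mathbb P\{|u^\top(\xi-\mathbb E\xi)|>t\|u\|\}\le2\exp(-t^2/4)$ (Ledoux, 2001).

**(F7)** If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $\mathbb P(F\le t)=\Phi(x)$, then $\mathbb P(F\le t+r)\ge\Phi(x+r)$ for $r\ge0$ (Gaussian isoperimetry; Ledoux, 2001).

### A.2 Proof of Theorem 3.1

Here $N$ and $k$ are as in (3.1).

**Lemma A.1.** A core exists.

*Proof.* Suppose $k<\infty$. Let $J_0$ maximize $d(J)-2N|J|/k$ over sets with $|J|<k$. The definition of $k$ gives $d(J_0)<N$. Comparison with the empty set gives $2N|J_0|/k\le d(J_0)$, so $|J_0|<k/2$. Hence $J_0\cup J$ is also a candidate whenever $|J|\le k/2$, and maximality gives (3.2). ∎

**Lemma A.2.** Suppose $k<\infty$, and let $C_\beta=2\beta^23^\beta$. The vector $(h_S)_{S\not\subseteq J_0}$ is a sum $h'+h''$ of nonrandom vectors with
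$$\|h'\|_1\le C_\beta\sqrt{2N/k},\qquad\|h''\|\le C_\beta\sqrt{2/k}.$$

*Proof.* Put $D_jg=\sum_{S\ni j}h_S\chi_S$ and $I_j=\|D_jg\|_2$. We first bound $\sum_jI_j$ by the polynomial argument for $L_1$ influences (see Filmus et al., 2016).

The multilinear extension of $g$ is bounded by 1 on $[-1,1]^m$. Multiply the coordinates of $a$ in a set $P$ by $t$. This gives a polynomial in $t$ of degree at most $\beta$, whose derivative at 1 is $\sum_{j\in P}D_jg(a)$. Apply (F2) separately to the coordinates where $D_jg(a)$ is positive and to those where it is negative. We obtain $\sum_j|D_jg(a)|\le2\beta^2$. Averaging over $a$ and using (F1) gives $\sum_jI_j\le C_\beta$.

List the units outside $J_0$ as $j_1,j_2,\dots$ in decreasing order of $I_j$. Assign each $S\not\subseteq J_0$ to the largest $t$ with $j_t\in S$, and let $d_t$ be the number of sets assigned to $t$. Their coefficients have Euclidean norm at most $I_{j_t}$. Let $h'$ contain the coefficients assigned to $t\le k/2$, and let $h''$ contain the rest.

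For $t\le k/2$, (3.2) gives $\sum_{u\le t}d_u\le2Nt/k$. By Cauchy–Schwarz, $\sum_{u\le t}\sqrt{d_u}\le t\sqrt{2N/k}$. Since $I_{j_t}$ is nonincreasing, summation by parts yields
$$\|h'\|_1\le\sum_{t\le k/2}\sqrt{d_t}\,I_{j_t}\le C_\beta\sqrt{2N/k}.$$
Also $I_{j_t}\le C_\beta/t$, so $\|h''\|^2\le\sum_{t>k/2}I_{j_t}^2\le2C_\beta^2/k$. ∎

**Lemma A.3.** If $N\ge1$, then (3.3) has a solution with probability at least $1-3/n$.

*Proof.* Write $\ell=\log\{n(d+1)\}$. A subscript 0 denotes the $p=d(J_0)+1\le2N$ coordinates with $S\subseteq J_0$. Split the clusters into groups of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor\ge n/3$. We use IPW weights in the first group and correct the core imbalance with the second.

Let $\omega=f/e\le\kappa$ on the support of $e$, and define
$$\zeta=\frac1{n_1}\sum_{c\le n_1}\omega(A_c)\Lambda(A_c)-v,\qquad \hat V_0=\frac1{n_2}\sum_{c>n_1}\Lambda_0(A_c)\Lambda_0(A_c)^\top .$$
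Since $n_2/(8\kappa p)\ge\ell$, (F4) gives $\hat V_0\succeq I/(2\kappa)$ except with probability $1/n$. Condition on a second group for which this holds, and set
$$w_c=\frac n{n_1}\omega(A_c)\ \ (c\le n_1),\qquad w_c=-\frac n{n_2}\Lambda_0(A_c)^\top\hat V_0^{-1}\zeta_0\ \ (c>n_1).$$
Then $\nu_0(w)=0$. For $S\not\subseteq J_0$, we have $\nu_S(w)=\zeta_S-r_S^\top\zeta_0$, where $r_S$ is the least squares coefficient of $\chi_S$ on $\Lambda_0$ in the second group. Because $r_S^\top\hat V_0r_S\le1$, we have $\|r_S\|^2\le2\kappa$.

Each such $\nu_S(w)$, and each coordinate of $\zeta_0$, therefore equals $u^\top\zeta$ for a fixed vector $u$ with $\|u\|^2\le3\kappa$ and at most $3N$ nonzero entries. The variable $\omega(A_c)u^\top\Lambda(A_c)$ has mean $u^\top v$, second moment at most $3\kappa^4$, and absolute value at most $3\kappa^2\sqrt N$. By (F3),
$$|u^\top\zeta|\le\sqrt{12\kappa^4\ell/n}+8\kappa^2\sqrt N\,\ell/n\le N^{-1/2}$$
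for all $d+1$ vectors, except with probability $2/n$. On this event $\|\zeta_0\|^2\le2$, and
$$\frac{\|w\|^2}n\le2\kappa^2+3\zeta_0^\top\hat V_0^{-1}\zeta_0\le2\kappa^2+12\kappa\le14\kappa^2 .\qquad∎$$

We now prove the theorem. The norm constraint bounds the risk by a constant. This settles the case $N<1$, where $k\le\beta$. If $N\ge1$, infeasibility contributes at most $3/n$ to the risk.

When (3.3) is feasible, the error is $\nu(\hat w)^\top h+n^{-1}\sum_c\hat w_c\bar\epsilon_c$, where $\bar\epsilon_c$ is the average error in cluster $c$. Given $A$, the second term has mean zero and variance at most $14\kappa^2\sigma^2/n$. The first term vanishes if $k=\infty$. Otherwise, pad $h'$ and $h''$ with zeros. Then
$$|\nu(\hat w)^\top h|\le\frac{\|h'\|_1}{\sqrt N}+\sqrt{14}\,\kappa\Big[\frac1n\sum_c\{\Lambda(A_c)^\top h''\}^2\Big]^{1/2}+\sqrt\kappa\,\|h''\| .$$
The quantity in square brackets has expectation at most $\kappa\|h''\|^2$. By Lemma A.2, the right side has second moment at most $C/k$. The last inequality of the theorem follows from $k\ge N^{1/\beta}$ and $d\le m^\beta$. ∎

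### A.3 The prior used for the lower bounds

Throughout, $L$ is in the range of Theorem 4.1 and $n$ is large. All $o(1)$ terms are uniform given $\beta$ and $\kappa$.

**Features.** Let $D$ be an integer with $n\log n\le D\le d$, and now write $k=k(D)\ge n^{1/\beta}$. Choose $D$ interactions supported on $k$ units. Let $\varphi(a)\in\mathbb R^D$ have entries $\chi_S(a)/\sqrt D$ for these interactions. Then $\|\varphi(a)\|=1$, and $\mathbb E\varphi\varphi^\top=I/D$ under the uniform distribution. For $\xi=(\xi_1,\dots,\xi_L)\in(\mathbb R^D)^L$, put $z_l(a)=\xi_l^\top\varphi(a)$.

**Propensity scores.** Set
$$B=\sqrt{48\log n},\qquad s=\frac1{16L^2B^2},\qquad q_l(x)=s\Big(x-\frac{lx^2}2\Big).$$
For large $n$ we have $s^{-1}\le(\log n)^4$, and hence
$$s^{-2L}\le(\log n)^{8L}\le n. \tag{A.1}$$
Let $\tau$ be the odd function equal to $x$ on $[0,B]$ and to $B+\tanh(x-B)$ for $x>B$. It is twice continuously differentiable, with $|\tau|\le2B$, $|\tau'|\le1$ and $|\tau''|\le1$. The function $q_l\circ\tau$ and its first two derivatives are therefore bounded by $4sLB^2$, $3sLB$ and $4sLB$, respectively. Thus $Q(z)=\sum_lq_l(\tau(z_l))$ satisfies
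$$|Q|\le\tfrac14,\qquad\|\nabla Q\|^2\le\tfrac14,\qquad\|\nabla^2Q\|\le\tfrac14. \tag{A.2}$$
Define
$$e_\xi(a)=\frac{2^{-m}\exp Q(z(a))}{Z(\xi)},\qquad Z(\xi)=2^{-m}\sum_a\exp Q(z(a)).$$
Every $e_\xi$ satisfies (2.1).

**The prior.** Let $\pi$ have density proportional to $\exp(-\|\xi\|^2/2)Z(\xi)^n$. Draw $\xi\sim\pi$, and then draw $A_1,\dots,A_n$ independently from $e_\xi$. The factor $Z^n$ cancels the normalization of the likelihood, so the posterior density is
$$p_A(\xi)\propto\exp\Big\{-\frac{\|\xi\|^2}2+\sum_cQ(z(A_c))\Big\}. \tag{A.3}$$

**Lemma A.4.** For every $u$ and $t>0$, $\pi(|u^\top\xi|>t\|u\|)\le2\exp(-t^2/4)$.

*Proof.* Fix a direction $\eta$ and put $y(a)=(\eta_l^\top\varphi(a))_l$. By (A.2) and (2.1), the second derivative of $\log Z$ in this direction is
$$\mathbb E_{e_\xi}[y^\top\nabla^2Q\,y]+\mathrm{Var}_{e_\xi}(\nabla Q^\top y)\le\tfrac12\mathbb E_{e_\xi}\|y\|^2\le\|\eta\|^2/D .$$
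Since $n/D\le1/2$, (F6) applies.

It remains to show that $\pi$ has mean zero. For a pattern $a'$, the map $\xi_{l,S}\mapsto\chi_S(a')\xi_{l,S}$ permutes the values $z(a)$. It therefore preserves $Z$ and $\pi$. Each $S$ is nonempty, so some $a'$ changes the sign of $\xi_{l,S}$. ∎

**Outcomes.** Partial fractions give constants $\alpha_l$ such that
$$\psi(x):=\frac{(1-x)^L}{\prod_{l=1}^L(1+lsx)}=1+\sum_{l=1}^L\frac{\alpha_lx}{1+lsx},\qquad|\alpha_l|=\frac{s^{1-L}(1+ls)^L}{(l-1)!\,(L-l)!}. \tag{A.4}$$
Indeed, $(\psi(x)-1)/x$ is a proper rational function with simple poles at $-1/(ls)$, and evaluating its residues gives the formula.

Since $(1+Ls)^L\le2$ and $2^{L-1}/(L-1)!\le2$, we have $\|\alpha\|_1\le4s^{1-L}$. The equation $\psi(1)=0$ gives $\|\alpha\|_1\ge1$, so $\|\alpha\|\ge L^{-1/2}\ge s$. Define
$$\theta=\frac{s^L}{17\sqrt k},\qquad b_l=\frac{\theta\alpha_l}s,\qquad g_\xi(a)=\theta+\sum_lb_lz_l(a).$$
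Then $g_\xi$ belongs to the low-rank structure, and
$$\theta\le\|b\|\le4\theta s^{-L}=\frac4{17\sqrt k}. \tag{A.5}$$
Call $\xi$ *admissible* if $\max_a|g_\xi(a)|\le1$ and $\mu_f(g_\xi)\ge\theta/2$.

**Lemma A.5.** Under $\pi$, $\xi$ is admissible with probability $1-o(1)$.

*Proof.* For each $a$, $g_\xi(a)-\theta$ is a linear functional of $\xi$ with norm $\|b\|$. It depends on only $k$ coordinates of $a$. By Lemma A.4,
$$\max_a|g_\xi(a)|\le\theta+4\sqrt k\,\|b\|\le1$$
except with probability $2^{k+1}\exp(-4k)=o(1)$.

The linear functional $\mu_f(g_\xi)-\theta$ has norm at most $\|b\|\sqrt{\kappa/D}$, because $\|v\|^2\le\kappa$. By (A.5), it exceeds $\theta/2$ in absolute value with probability at most $2\exp\{-Ds^{2L}/(256\kappa)\}$. This is $o(1)$, since (A.1) gives $Ds^{2L}\ge\log n$. ∎

**The law of the observations.** Let $\Psi$ be the $n\times D$ matrix with rows $\varphi(A_c)^\top$, and put $K=\Psi\Psi^\top$.

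**Lemma A.6.** For $0<t\le1$,
$$\mathbb P(\|K-I\|>t)\le Ct^{-1}\sqrt{n\log n/D}+\exp(-n/2).$$

*Proof.* Condition on $\xi$. Generate the treatments by drawing uniform patterns $a$ and accepting each with probability $2^{m-1}e_\xi(a)$. The overall acceptance probability is $1/2$. By Hoeffding's inequality, the first $4n$ proposals contain $n$ acceptances except with probability $\exp(-n/2)$. In that case $K$ is a principal submatrix of their Gram matrix $K'$.

Given proposal $j$, the variables $\sqrt D K'_{ij}$, $i\ne j$, are independent. They have second moment 1, and fourth moment at most $9^\beta$ by (F1). Thus $\sum_{i\ne j}D(K'_{ij})^2$ has mean $4n-1$ and variance at most $4n\,9^\beta$. Bounding the largest deviation by the root of the sum of squared deviations gives $\mathfrak m\le4n(1+3^\beta)$. If the claimed bound is less than 1, it now follows from (F5) and Markov's inequality. ∎

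Let $\gamma_A$ be the distribution obtained from (A.3) by replacing $\tau$ with the identity. Under $\gamma_A$, the vectors $\xi_l$ are independent and Gaussian, with covariance $(I+ls\Psi^\top\Psi)^{-1}$ and mean $s(I+ls\Psi^\top\Psi)^{-1}\Psi^\top\mathbf 1$.

**Lemma A.7.** With probability at least $1-4/\sqrt n$ over $A$, we have $\mathrm{TV}(p_A,\gamma_A)\le2/\sqrt n$.

*Proof.* Let $F=\max_{l,c}|z_l(A_c)|$. By (2.1) and Lemma A.4, the joint law of $(\xi,A)$ satisfies
$$\mathbb P(F>B/2)\le4nL\exp(-B^2/16)\le4/n.$$
Hence $p_A(F>B/2)\le n^{-1/2}$, except for a set of $A$ with probability at most $4/\sqrt n$. Fix $A$ outside this set.

The densities of $p_A$ and $\gamma_A$ are proportional on $\{F\le B\}$. Write $\gamma_A(F\le B/2)=\Phi(x)$. The function $F$ is 1-Lipschitz in $\xi$, and $\gamma_A$ has covariance at most $I$. By (F7),
$$\frac{\Phi(x)}{\Phi(x+B/2)}\ge\frac{\gamma_A(F\le B/2)}{\gamma_A(F\le B)}=\frac{p_A(F\le B/2)}{p_A(F\le B)}\ge\frac12 .$$
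The left side increases in $x$ because $\Phi$ is log-concave. It is less than $1/2$ at $x=-B/4$, since $B\ge4$. Therefore $x>-B/4$, and (F7) gives $\gamma_A(F>B)\le\Phi(-B/4)\le n^{-3/2}$.

The two laws agree conditionally on $\{F\le B\}$, so their distance is at most $n^{-1/2}+n^{-3/2}$. ∎

Finally, let $G=(g_\xi(A_c))_{c\le n}$ and $M_l=K(I+lsK)^{-1}$. Under $\gamma_A$, we have $\Psi\xi_l\sim\mathcal N(sM_l\mathbf 1,M_l)$. By (A.4),
$$G\sim\mathcal N\Big(\theta\,\psi(K)\mathbf 1,\ \sum_lb_l^2M_l\Big)\quad\text{under }\gamma_A,\qquad\|\theta\,\psi(K)\mathbf 1\|\le\theta\sqrt n\,\|K-I\|^L. \tag{A.6}$$
The inequality uses $K\succeq0$. If $\|K-I\|\le1/2$, then $M_l\succeq I/4$, and (A.5) shows that the covariance in (A.6) is at least $\theta^2I/4$.

### A.4 Proof of Theorem 4.1

Take $D=\lceil Cn^{1+1/L}\log n\rceil$. If $D>d$, the claimed bound is zero. Otherwise use the construction above. Draw an independent fair sign $\Theta$, and give every unit the mean outcome $\Theta g_\xi$.

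Any estimator is a randomized function of $(A,\Theta G)$. Here the outcome mechanism is extended arbitrarily to mean values outside $[-1,1]$, which occur only for inadmissible $\xi$.

For large enough $C$, Lemma A.6 gives $\|K-I\|\le n^{-1/(2L)}/10$ with probability at least $9/10-o(1)$. We use the elementary bound
$$\mathrm{TV}\{\mathcal N(u,\Sigma),\mathcal N(-u,\Sigma)\}\le\|\Sigma^{-1/2}u\|.$$
On the event just described, (A.6) shows that the laws of $G$ and $-G$ under $\gamma_A$ are within $2\sqrt n\,\|K-I\|^L\le1/5$ of each other. By Lemma A.7, the actual joint laws satisfy
$$\mathrm{TV}\{(A,G),(A,-G)\}\le3/10+o(1).$$
Every estimator $T$ therefore has $\mathbb P(\Theta T\le0)\ge7/20-o(1)$.

By Lemma A.5, with probability at least $1/4$ we have both $\Theta T\le0$ and an admissible $\xi$. On this event the parameters belong to the model, and $|T-\mu_f|\ge\theta/2$. The worst-case risk is at least
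$$\frac{\theta^2}{16}=\frac{s^{2L}}{16\cdot289\,k(D)} .$$
Equation (A.1) completes the proof. ∎

### A.5 Proof of Theorem 4.2

Take $L=1$ and $D=\lceil CWn\log n\rceil$. We may again assume $D\le d$. Give every unit the mean outcome $g_\xi$. By Jensen's inequality, replacing $T(w)$ by its conditional mean $w^\top G/n$ does not increase the risk.

For large enough $C$, Lemma A.6 gives $\|K-I\|\le1/(4\sqrt W)$ with probability at least $9/10-o(1)$. For such $A$, (A.6) shows that $w^\top G/n$ is Gaussian under $\gamma_A$, with mean at most $\theta/4$. It is thus at most $\theta/4$ with probability at least $1/2$.

By Lemmas A.5 and A.7, with probability at least $1/3$ we have both $w^\top G/n\le\theta/4$ and an admissible $\xi$. The error is then at least $\theta/4$, so the worst-case risk is at least $\theta^2/48$. The result follows because $s=1/(768\log n)$ when $L=1$. ∎

### A.6 Proofs of Corollaries 4.1 and 4.2

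For Corollary 4.1, apply Theorem 4.1 with $L=\lfloor\sqrt{\log n/\log\log n}\rfloor$. Both $(\log n)^{8L}$ and $n^{1/L}\log n$ are $n^{o(1)}$. So is $n/N$ in Theorem 3.1, since $\log d\le\beta\log m$. Take $\rho_n$ to be a large constant multiple of the largest of these three quantities, and use the monotonicity of $k$.

In Corollary 4.2(a), $\log\{n(d+1)\}\le2\log n$, so $d<N$ and Theorem 3.1 applies with $k(N)=\infty$. That theorem also gives the upper bound in (b).

For the lower bound in (b), take $L=\lfloor\varepsilon\log n/(16\log\log n)\rfloor$. For large $n$,
$$(\log n)^{8L}\le n^{\varepsilon/2},\qquad Cn^{1+1/L}\log n\le n(\log n)^{2+32/\varepsilon}\le d.$$
Example 3.1 bounds the value of $k$ in Theorem 4.1 by $n^{1/\beta+\varepsilon/4}$, and the claim follows. ∎

### A.7 Proof of Proposition 4.1

Draw $P=n^3$ independent uniform patterns $x_1,\dots,x_P$. Let $e$ be the equal mixture of $f$ and their empirical distribution, so that $e\ge f/2$. Define
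$$u(a)=\sum_{j=1}^P(a^\top x_j/m)^2,\qquad g_\pm=\pm\tfrac12\big(u-\tfrac12\big).$$
These functions have degree two, and $\mu_f(g_\pm)=\pm(P/m-1/2)/2\to\mp1/4$.

Let $H=(x_i^\top x_j/m)_{ij}$. Then $0\le u\le\|H\|$, and the squared Frobenius norm of $H-I$ has expectation at most $P^2/m=o(1)$. Thus $|g_\pm|\le1$ with probability $1-o(1)$.

Generate $A_c$ from a fair label $\iota_c\in\{0,1\}$ and a uniform index $j_c\le P$. Take $A_c=x_{j_c}$ if $\iota_c=1$, and a fresh uniform pattern otherwise. The indices are distinct except with probability $n^2/P$. Given distinct indices and the labels, the $A_c$ are independent and uniform, and $\mathbb E|u(A_c)-\iota_c|\le P/m$.

Changing the common mean of $m$ independent outcomes by $t$ changes their law by at most $\sqrt m\,|t|/\sigma$ in total variation. The data are therefore within
$$n^2/P+nP/(\sigma\sqrt m)=o(1)$$
of data with independent uniform treatments and cluster means $\pm(\iota_c-1/2)/2$ that are independent of those treatments. The latter law is the same for both signs. Every estimator thus has error at least $1/4-o(1)$ with prior probability at least $1/2-o(1)$, which gives the bound $1/32$. ∎
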